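# Over-approximating reachable tubes of linear time-varying systems with optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry and Reissig enclose the reachable tube of a linear time-varying system with error $O(1/N)$ in $N$ time steps. We obtain error $O(1/N^2)$ for arbitrary compact convex initial and input sets. For zonotopic data, the number of generators needed for error $\varepsilon$ drops from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$. We also show that $O(N)$ convex sets attain second order for every planar system, and in any dimension if the initial set is a non-degenerate ellipsoid. Up to a logarithm, the same holds for planar projections of tubes with full-dimensional initial sets. Examples show that these exponents are optimal, and that for general data in dimension three or more, no union of $N$ convex sets improves on first order.

## I. Introduction

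A reachable tube collects all states that a control system can assume during a period of time. This paper asks how fast enclosures of the tube can converge for the system

$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad t\in[t_0,t_f], \tag{1}$$

whose initial state and input range over compact convex sets $X_0\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$. Safety is proved by showing that an enclosure misses the unsafe states, so the order of convergence governs the cost of certifying a small safety margin.

The prevailing technique encloses each time step in one convex set. It is due to Girard [2] and Le Guernic and Girard [3] for time-invariant systems. Serry and Reissig [1] extended it to (1). They proved that $N$ convex sets, or $N$ zonotopes with $O(N^2)$ generators in total, approximate the tube with Hausdorff error $O(1/N)$. Later work on time-invariant systems controls the Hausdorff error through bounds that are again linear in the step size [4], or adapts the step size to the property being verified [5].

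Other methods keep track of time within a step. Frehse, Kateja and Le Guernic [6] control the error in finitely many prescribed directions. Huang, Luo, Bak and Sun [7] use non-convex polynomial zonotopes. We know of no second order Hausdorff bound for either method.

For the reachable set at a *fixed* time, second order is classical; see Veliov [8] and Baier and Lempio [9]. Convex hulls do not transfer this accuracy to tubes. If a segment rotates about its midpoint for time $h$, the hull of its two end positions is at distance of order $h$ from the region swept. To our knowledge, first order has thus remained the best guarantee for tubes of (1).

In Section IV we reduce the resources needed for error $\varepsilon$ as follows.

| Resource | [1] | This paper |
|---|---|---|
| Time steps | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Generators in a union of zonotopes | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
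| Convex sets, if $n=2$ or $X_0$ is a non-degenerate ellipsoid | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Convex sets for a planar projection, if $X_0$ is full-dimensional | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |

The third row needs no smoothness beyond that assumed in [1]. The others use one more derivative of $B$, and the first two also use a second order integrator. In Section V we prove the corresponding lower bounds.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|K\|=\sup_{x\in K}|x|$ for sets. The closed unit ball is $\mathbb B$, and $Q=[-1,1]^n$. Sums of sets are Minkowski sums. A zonotope with $q$ generators is an affine image of $[-1,1]^q$.

The support function of $K$ is $\sigma_K(\ell)=\max_{x\in K}\langle\ell,x\rangle$. The Hausdorff distance $d_H$ of two compact convex sets is the largest absolute difference of their support functions on unit vectors. We call $K$ *round* if $K=K'+r\mathbb B$ for some compact convex $K'$ and some $r>0$. Non-degenerate ellipsoids are round (Lemma A.2).

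An *$\varepsilon$-cover* of $S$ is a finite family of convex sets whose union contains $S$ and is contained in $S+\varepsilon\mathbb B$. The least size of an $\varepsilon$-cover is denoted $\nu(S,\varepsilon)$.

### B. Reachable Sets and Tubes

Solutions of (1) start in $X_0$ and are generated by measurable inputs with values in $U$. With $\phi$ denoting the transition matrix, their values at time $t$ form the compact convex set

$$\mathcal R(t)=\phi(t,t_0)X_0+\int_{t_0}^t\phi(t,s)B(s)U\,ds,$$

whose support function is

$$\sigma_{\mathcal R(t)}(\ell)=\sigma_{\phi(t,t_0)X_0}(\ell)+\int_{t_0}^t\sigma_{\phi(t,s)B(s)U}(\ell)\,ds. \tag{2}$$

We put $\mathcal R([a,b])=\bigcup_{t\in[a,b]}\mathcal R(t)$ and $\mathcal T=\mathcal R([t_0,t_f])$.

## III. Problem Statement

The first two hypotheses below are also made in [1] and are in force throughout. The other two are assumed only where stated.

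- **(H1)** $t_0<t_f$, and $X_0$ and $U$ are non-empty, compact and convex.
- **(H2)** $A$ and $B$ are of class $C^1$. The norms of $A,\dot A,B,\dot B$ are bounded by $M_A,M_{\dot A},M_B,M_{\dot B}$.
- **(H3)** $B$ is of class $C^2$, and $\|\ddot B\|\le M_{\ddot B}$.
- **(H4)** An approximation $\tilde\phi$ satisfies $\|\phi(t,s)-\tilde\phi(t,s)\|\le\theta(t-s)$ for $t\ge s$, where $\theta(h)=O(h^3)$.

The numerical example in [1], with the Taylor method used there, satisfies all four.

Fix $\mu\ge\|U\|$ and define

$$T=t_f-t_0,\qquad \rho=e^{TM_A}(\|X_0\|+TM_B\mu),$$

$$V=M_A\rho+M_B\mu,\qquad L=\tfrac12(M_{\dot A}\rho+M_AV+M_{\dot B}\mu).$$

All solutions satisfy $|x|\le\rho$ and $|\dot x|\le V$, so

$$d_H(\mathcal R(t),\mathcal R(s))\le V|t-s|. \tag{3}$$

Constants in $O(\cdot)$ may depend on the problem data, including $n$.

**Problem III.1.** Find supersets of $\mathcal T$ with Hausdorff error $O(1/N^2)$ using $N$ time steps, and determine how economically they can be represented.

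## IV. Proposed Method

We first obtain second order with $N$ sets that need not be convex. We then derive a zonotopic and a mixed-integer representation. The last two subsections identify cases in which about $N$ convex sets suffice.

### A. Over-approximation of Reachable Sets and Reachable Tubes

Assume (H3) and (H4). Given $N$, let $h=T/N$, $t_i=t_0+ih$, $A_i=A(t_i)$, $B_i=B(t_i)$ and $\Phi_i=\tilde\phi(t_i,t_{i-1})$. Starting from $\Omega_0=X_0$, define

$$\Omega_i=\Phi_i\big(\Omega_{i-1}+\tfrac h2B_{i-1}U\big)+\tfrac h2B_iU+\alpha Q, \tag{4a}$$

$$\Omega_i(\tau)=(\mathrm{id}+\tau A_i)\Omega_i+\tau B_iU+Lh^2Q, \tag{4b}$$

$$\Gamma_i=\bigcup_{\tau\in[0,h]}\Omega_i(\tau). \tag{4c}$$

Here

$$\alpha=\theta(h)\big(\rho+\tfrac h2M_B\mu\big)+\tfrac1{12}M_G\mu h^3,$$

$$M_G=e^{TM_A}\big(M_{\ddot B}+M_{\dot A}M_B+2M_AM_{\dot B}+M_A^2M_B\big).$$

The recursion (4a) is the set-valued trapezoidal rule, whose order is known [8], [9]. We include a proof because we need an enclosure with an explicit remainder.

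**Proposition IV.1 (Reachable Sets).** *Assume (H3) and (H4). Then $\mathcal R(t_i)\subseteq\Omega_i$ for all $N$ and $i$, and $d_H(\mathcal R(t_i),\Omega_i)=O(1/N^2)$ uniformly in $i$.*

*Proof.* Fix $i\ge1$ and let $G(s)=\phi(t_i,s)B(s)$. Then

$$\ddot G=\phi(t_i,\cdot)\,(\ddot B-\dot AB-2A\dot B+A^2B),$$

so $\|\ddot G\|\le M_G$. On $[t_{i-1},t_i]$, the map $G$ differs from its affine interpolant by at most $M_G(s-t_{i-1})(t_i-s)/2$. Weighted means of an input lie in $U$. Hence every solution satisfies

$$x(t_i)=\phi(t_i,t_{i-1})\big(x(t_{i-1})+\tfrac h2B_{i-1}u'\big)+\tfrac h2B_iu''+e$$

with $u',u''\in U$ and $|e|\le M_G\mu h^3/12$. Replacing $\phi(t_i,t_{i-1})$ by $\Phi_i$ costs at most the first term of $\alpha$. The inclusion follows by induction.

Let $\Theta_i$ be defined by (4a) with exact transition matrices and $\alpha=0$. These sets are uniformly bounded, and $\|\Phi_i\|\le1+O(h)$. Thus

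$$d_H(\Omega_i,\Theta_i)\le(1+O(h))\,d_H(\Omega_{i-1},\Theta_{i-1})+O(h^3),$$

which gives $d_H(\Omega_i,\Theta_i)=O(h^2)$.

For a unit vector $\ell$, the difference $\sigma_{\Theta_i}(\ell)-\sigma_{\mathcal R(t_i)}(\ell)$ is, by (2), the error of the composite trapezoidal rule for

$$f(s)=\max_{u\in U}\langle\ell,G(s)u\rangle .$$

Put $g(s)=M_G\mu(s-t_0)^2/2$. Both $g$ and $f+g$ are convex, with Lipschitz constants bounded independently of $\ell$, $i$ and $N$. By Lemma A.1 the error is $O(h^2)$. ∎

**Theorem IV.2 (Reachable Tubes).** *Assume (H3) and (H4). Then $\mathcal R([t_i,t_{i+1}])\subseteq\Gamma_i$ for all $N$ and $0\le i<N$, and*

$$d_H(\mathcal R([t_i,t_{i+1}]),\Gamma_i)=O(1/N^2)$$

*uniformly in $i$.*

Taking the union over $i$ gives the following.

**Corollary IV.3.** *Under the same hypotheses, $\bigcup_{i<N}\Gamma_i$ contains $\mathcal T$ and has Hausdorff distance $O(1/N^2)$ from it.*

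The proof rests on a one-step estimate that needs only (H1) and (H2). Its implicit form (6) will be used in Section IV-C.

**Lemma IV.4.** *Let $t_0\le a\le a+\tau\le t_f$ and $W=B(a)U$. Then*

$$d_H\big(\mathcal R(a+\tau),\ (\mathrm{id}+\tau A(a))\mathcal R(a)+\tau W\big)\le L\tau^2, \tag{5}$$

$$d_H\big((\mathrm{id}-\tau A(a))\mathcal R(a+\tau),\ \mathcal R(a)+\tau W\big)\le L\tau^2. \tag{6}$$

*If $\tau M_A\le\frac12$ and $(\mathrm{id}-\tau A(a))z\in\mathcal R(a)+\tau W+\delta\mathbb B$, then*

$$\operatorname{dist}(z,\mathcal R(a+\tau))\le2(\delta+L\tau^2). \tag{7}$$

*Proof.* Let $x$ be a solution, and let $\bar u\in U$ be the mean of its input over $[a,a+\tau]$. For $y\in\{x(a),x(a+\tau)\}$, the vector

$$x(a+\tau)-x(a)-\tau A(a)y-\tau B(a)\bar u$$

is the integral over $[a,a+\tau]$ of

$$(A(s)-A(a))x(s)+A(a)(x(s)-y)+(B(s)-B(a))u(s).$$

Its norm is therefore at most $L\tau^2$. Every point of $\mathcal R(a+\tau)$ arises as $x(a+\tau)$, and every pair in $\mathcal R(a)\times U$ arises as $(x(a),\bar u)$. This proves (5) and (6). Estimate (7) follows from (6) and $\|(\mathrm{id}-\tau A(a))^{-1}\|\le2$. ∎

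*Proof of Theorem IV.2.* For $\tau\in[0,h]$, Proposition IV.1 and (5) give $\mathcal R(t_i+\tau)\subseteq\Omega_i(\tau)$ and

$$d_H(\mathcal R(t_i+\tau),\Omega_i(\tau))\le(1+hM_A)\,d_H(\mathcal R(t_i),\Omega_i)+(1+\sqrt n)Lh^2. \tag{8}$$

Now take the union over $\tau$. ∎

Hypotheses (H3) and (H4) enter only through Proposition IV.1. Under the hypotheses of [1] alone, one may take for $\Omega_i$ every $N$-th enclosure of the first order recursion in [1], run with $N^2$ steps. The $N$ sets $\Gamma_i$ then still have error $O(1/N^2)$, although no steps are saved.

### B. Zonotopic Over-approximation

Let $N=2^k$. We sample $\tau$ on a finer grid, which requires no further propagation:

$$\Lambda_{ij}=\Omega_i(jh/N)+(Vh/N)\,Q,\qquad 0\le i,j<N.$$

The union $\Lambda$ of these sets has a short mixed-integer description, in the spirit of hybrid zonotopes [10]. It uses two standard devices, logarithmic encoding of a disjunction [11] and linearization of products with binary variables [12].

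For $b\in\{0,1\}^k$, let $\delta_i(b)$ be the Hamming distance from $b$ to the binary code of $i$. This is an affine function of $b$. Choose $M$ such that

$$M\ge2\|\Omega_i\|\quad\text{and}\quad M\ge2(M_A\|\Omega_i\|+M_B\mu)\qquad\text{for all }i.$$

Taking norms in (4a) yields such an $M$ that stays bounded as $N\to\infty$ and depends on $U$ only through $\mu$. With $b,c\in\{0,1\}^k$, $x_0\in X_0$ and $u,u_i',u_i''\in U$, consider the conditions

$$
\begin{aligned}
&x_i\in\Phi_i\big(x_{i-1}+\tfrac h2B_{i-1}u_i'\big)+\tfrac h2B_iu_i''+\alpha Q &&(1\le i<N),\\
&y-x_i\in M\delta_i(b)Q,\quad v-A_ix_i-B_iu\in M\delta_i(b)Q &&(0\le i<N),\\
&w_l\in Mc_lQ,\quad w_l-v\in M(1-c_l)Q &&(1\le l\le k),\\
&z\in y+h\textstyle\sum_{l}2^{-l}w_l+(Lh^2+Vh/N)Q.
\end{aligned}\tag{9}
$$

**Theorem IV.5 (Zonotopic Over-approximation of Reachable Tubes).** *Assume (H3) and (H4). Then $\mathcal T\subseteq\Lambda$ and $d_H(\mathcal T,\Lambda)=O(1/N^2)$. Moreover:*

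1. *$\Lambda$ is the set of all $z$ for which (9) is feasible. This system has $O((n+m)N)$ continuous variables, $O(nN)$ linear inequalities, $2\log_2N$ binary variables, one membership condition in $X_0$, and $2N-1$ membership conditions in $U$.*
2. *If $X_0$ and $U$ are zonotopes with $q_0$ and $q$ generators, then each $\Lambda_{ij}$ is a zonotope with at most $q_0+N(2q+n)$ generators.*

*Proof.* By (3), $\Lambda_{ij}$ contains $\mathcal R(t_i+\tau)$ for $jh/N\le\tau\le(j+1)h/N$. The error bound follows from (8) and $h/N=T/N^2$.

The first line of (9) implies $x_i\in\Omega_i$ for all $i$, and every point of a given $\Omega_i$ occurs in some solution of that line. If $b$ encodes $i$, the second line forces $y=x_i$ and $v=A_ix_i+B_iu$. Its conditions for the other indices hold by the choice of $M$. The third line is equivalent to $w_l=c_lv$. Thus $z$ ranges exactly over $\Lambda_{ij}$, where $j/N=\sum_l2^{-l}c_l$. The sizes can be read off (9).

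Finally, each step of (4a) adds $2q+n$ generators, and passing to $\Lambda_{ij}$ adds $q+n$. ∎

For zonotopic data, error $\varepsilon$ therefore takes $O(\varepsilon^{-3/2})$ generators in total. Disjointness from a polyhedron is one mixed-integer linear feasibility problem with $O(\varepsilon^{-1/2})$ variables and constraints. Solving it may still take $O(1/\varepsilon)$ linear programs in the worst case.

### C. Over-approximation by Few Convex Sets

We return to the representation used in [1], a union of $O(N)$ convex sets. Only (H1) and (H2) are assumed in this subsection.

**Theorem IV.6 (Convex Over-approximation of Reachable Tubes).** *We have $\nu(\mathcal T,\varepsilon)=O(\varepsilon^{-1/2})$ as $\varepsilon\to0$ in each of the following cases:*

1. *$X_0$ is round;*
2. *$U$ is round and $B(t)$ has rank $n$ for all $t$;*
3. *$n=2$.*

In the first two cases, reachable sets have an interior sphere property, a notion studied in [13]. We show that slightly inflated reachable sets on a graded mesh then cover the tube.

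*Proof of cases 1 and 2.* By (2) and Lemma A.2, there is $c>0$ such that $\sigma_{\mathcal R(t)}-c(t-t_0)|\cdot|$ is convex for all $t$. Hence $\mathcal R(t)$ is a union of balls of radius $c(t-t_0)$.

Let $s_j=t_0+Tj^2/N^2$ for $0\le j\le N$, where $N\ge4TM_A$. We claim that every $z\in\mathcal T$ is within $O(1/N^2)$ of some $\mathcal R(s_j)$. On $[s_0,s_1]$ this follows from (3). For $j\ge2$ put

$$a=s_{j-1},\qquad \Delta=s_j-a\le 2T/N,\qquad r=c(a-t_0).$$

Then $\Delta^2/r\le9T/(cN^2)$.

Let $z\in\mathcal R(a+\tau)$ with $\tau\in[0,\Delta]$. By (6) there are $w\in B(a)U$ and $z'$ with $|z-z'|\le L\Delta^2$ such that $z'-\tau v\in\mathcal R(a)$, where $v=A(a)z+w$. Note that $|v|\le V$. Choose a ball $y+r\mathbb B\subseteq\mathcal R(a)$ containing $z'-\tau v$.

The quadratic function $\psi(s)=|z'-sv-y|^2$ satisfies

$$\min\{\psi(0),\psi(\Delta)\}\le\psi(\tau)+\Delta^2V^2/4\le r^2+\Delta^2V^2/4.$$

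So for some $s\in\{0,\Delta\}$, the point $z'-sv$ is within $\Delta^2V^2/(8r)$ of $\mathcal R(a)$. By (7),

$$\operatorname{dist}(z,\mathcal R(a+s))\le\frac{\Delta^2V^2}{4r}+4L\Delta^2=O(1/N^2).$$

The $N+1$ sets $\mathcal R(s_j)$, inflated by $O(1/N^2)$, form the required cover. ∎

Under (H3) and (H4), the sets $\mathcal R(s_j)$ may be replaced by their enclosures (4b), so this cover takes $O(N)$ set operations.

In the plane, reachable sets may be thin and may have arbitrarily many corners. We show that each time step nevertheless needs only a bounded number of convex sets. Covering planar sets by colouring mutually invisible points is a known approach to exact covers [14]. We need an approximate version, which we formulate through support functions.

Let $n=2$, and fix a step $[a,a+h]$ with $hM_A\le\frac13$. Put

$$S=\mathcal R([a,a+h]),\qquad \kappa=\max\{1,V,6M_A\},\qquad\eta=2\kappa^2h^2,$$

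and define

$$g_0(\ell,z)=\langle\ell,z\rangle-\sigma_{\mathcal R(a)}(\ell)-Lh^2|\ell|,$$

$$g_1(\ell,z)=g_0(\ell,z)-h\,\sigma_{A(a)z+B(a)U}(\ell).$$

Both functions are concave and positively homogeneous in $\ell$, and affine in $z$. For $\lambda\in[0,1]$, the inequality $(1-\lambda)g_0+\lambda g_1\le\delta|\ell|$ holds for all $\ell$ if and only if

$$(\mathrm{id}-\lambda hA(a))z\in\mathcal R(a)+\lambda hB(a)U+(Lh^2+\delta)\mathbb B. \tag{10}$$

In particular, (6) gives

$$\min\{g_0(\ell,z),g_1(\ell,z)\}\le0\qquad\text{for all }\ell\text{ and all }z\in S. \tag{11}$$

**Lemma IV.7.** *Let $F$ be a side of the square $Q$. Then $S$ can be split into ten classes such that no $z,z'$ in the same class and no $\ell\in F$ satisfy both $g_0(\ell,z)>\eta$ and $g_1(\ell,z')>\eta$.*

*Proof.* After a rotation, $F$ consists of the vectors $\ell=(p,1)$ with $|p|\le1$. We write $g_0(p,z)$ and $g_1(p,z)$. For $z\in S$, let $P_0(z)$ and $P_1(z)$ be the subsets of $[-1,1]$ on which these functions are positive. They are intervals by concavity, and they are disjoint by (11).

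*Step 1: overlaps are short.* Let $z,z'\in S$, $d=z-z'$ and $p\in P_0(z)\cap P_1(z')$. By (11), $g_0(p,z')\le0$ and $g_1(p,z)\le0$. Subtracting gives

$$0<g_0(p,z)\le\langle\ell,d\rangle<h\langle\ell,A(a)d\rangle\le\sqrt2\,hM_A|d|.$$

Since $|d|\le2|d_1|+\langle\ell,d\rangle$ and $\sqrt2\,hM_A\le\frac12$, we obtain

$$0<g_0(p,z)\le pd_1+d_2\le\kappa h|d_1|. \tag{12}$$

Thus $d_1\ne0$, and $P_0(z)\cap P_1(z')$ has length at most $\kappa h$.

*Step 2: the remaining points are ordered.* The points with $\max_pg_0\le\eta$ form one class. The other points with $\max_pg_1\le\eta$ form a second. For each remaining $z$, fix maximizers $p_0(z)$ and $p_1(z)$ of $g_0(\cdot,z)$ and $g_1(\cdot,z)$. They differ by (11). It suffices to split the points with $p_0<p_1$ into four classes, since reflecting the first coordinate handles the rest. From now on we consider only such points.

On $[p_0,p_1]$, concavity makes $g_0$ non-increasing and $g_1$ non-decreasing. Their difference is $\kappa h$-Lipschitz, so each of them is $\kappa h$-Lipschitz there. Each exceeds $\eta=2\kappa^2h^2$ at one endpoint and is non-positive at the other. Hence

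$$J_0(z)=[p_0,p_0+2\kappa h]\subseteq P_0(z),\qquad J_1(z)=[p_1-2\kappa h,p_1]\subseteq P_1(z).$$

Both intervals lie in $[p_0,p_1]$, and $J_0(z)$ lies to the left of $J_1(z)$.

Write $g_0(p,z)=pz_1+z_2-s(p)$, where $s$ is convex and independent of $z$. On $[p_0(z),p_1(z)]$, the difference quotients of $s$ lie in $[z_1,z_1+\kappa h]$. Since the slopes of $s$ are monotone,

$$z_1'>z_1+\kappa h\quad\Longrightarrow\quad p_1(z)\le p_0(z'). \tag{13}$$

*Step 3: colouring.* Sort the points by $z_1$ into half-open bins of width $\kappa h$. Number the non-empty bins from left to right, and form four classes according to this number modulo $4$.

For two points in one bin, (12) would give $g_0(p,z)\le\kappa^2h^2<\eta$, so such a pair is admissible.

Now let $z,z'$ lie in the same class but in different bins, with $z_1<z_1'$. Choose $z''$ in the second non-empty bin after that of $z$. A whole bin separates $z''$ from each of $z$ and $z'$, so (13) gives

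$$p_0(z)<p_1(z)\le p_0(z'')<p_1(z'')\le p_0(z')<p_1(z').$$

The interval $P_0(z)$ lies to the left of $p_1(z)$, and $P_1(z')$ lies to the right of $p_0(z')$. These two intervals are therefore disjoint.

It remains to exclude a point $p\in P_1(z)\cap P_0(z')$. If $p\ge p_0(z'')+2\kappa h$, then

$$P_1(z)\supseteq[p_1(z),p]\supseteq J_0(z'').$$

Otherwise

$$P_0(z')\supseteq[p,p_0(z')]\supseteq J_1(z'').$$

Either case produces an overlap of length $2\kappa h$, contrary to Step 1. ∎

*Proof of case 3 of Theorem IV.6.* Take the common refinement of the partitions for the four sides of $Q$. It has at most $10^4$ classes. Let $S'$ be one of them and let $\ell\in\partial Q$. By Lemma IV.7, one of the affine functions $g_0(\ell,\cdot)$ and $g_1(\ell,\cdot)$ is at most $\eta$ on $S'$, and hence on $\operatorname{conv}S'$.

By homogeneity, every $z\in\operatorname{conv}S'$ satisfies

$$\max_{\ell\in\mathbb B}\ \min_{\lambda\in[0,1]}\ \big[(1-\lambda)g_0(\ell,z)+\lambda g_1(\ell,z)-\eta|\ell|\big]\le0.$$

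The bracket is concave in $\ell$ and affine in $\lambda$. By the minimax theorem, (10) holds with $\delta=\eta$ for some $\lambda$. Then (7) yields $\operatorname{dist}(z,S)\le4(\kappa^2+L)h^2$.

Applying this to $N\ge3TM_A$ equal steps, we cover $\mathcal T$ by $10^4N$ convex sets with error at most $4(\kappa^2+L)T^2/N^2$. ∎

### D. Planar Projections

Specifications and plots often involve only two outputs $Cx$ of a large system. The preceding proof does not apply to them, because the outputs need not obey a planar system. We use convex sets that extend over many time steps instead.

**Theorem IV.8 (Planar Projections of Reachable Tubes).** *Assume (H3). Let $C\in\mathbb R^{2\times n}$, and suppose that $C\mathcal R(t)$ has interior points for every $t\in[t_0,t_f]$. Then*

$$\nu(C\mathcal T,\varepsilon)=O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

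The assumption on $C\mathcal R(t)$ holds whenever $C$ has rank two and $X_0$ has interior points.

Solutions of (1) are only Lipschitz. The following lemma supplies smooth curves in their place.

**Lemma IV.9.** *Assume (H3). For every $t$ and every $x\in\mathcal R(t)$ there is a $C^2$ curve $\xi$ with $\xi(t)=x$ and $\xi(s)\in\mathcal R(s)$ for all $s\in[t_0,t_f]$. Its first two derivatives are bounded independently of $t$ and $x$.*

*Proof.* Put $s_r=t_0+r(s-t_0)$. For $x_0\in X_0$ and measurable $w\colon[0,1]\to U$, let

$$\xi(s)=\phi(s,t_0)x_0+(s-t_0)\int_0^1\phi(s,s_r)B(s_r)w(r)\,dr.$$

By a change of variable, $\xi(s)$ ranges exactly over $\mathcal R(s)$ as $(x_0,w)$ varies. Choose the pair so that $\xi(t)=x$. Since $\phi$ and $B$ are of class $C^2$, we may differentiate twice under the integral, with uniform bounds. ∎

*Proof of Theorem IV.8.* Write $K(t)=C\mathcal R(t)$.

*Step 1: localization.* By (3) and compactness, $[t_0,t_f]$ is a finite union of compact intervals on each of which the sets $K(t)$ contain a common disc. Fix one such interval $I$, and translate so that $r\mathbb B\subseteq K(t)\subseteq r'\mathbb B$ on $I$, with $r>0$.

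Cover the plane by finitely many sectors with apex $0$ and half-angle $r/(2r')$. It suffices to treat one sector $\Sigma$, and we rotate its axis to $e_2$. Put $\bar p=2r'/r$ and $\sigma(t,p)=\sigma_{K(t)}((p,1))$. For $z\in\Sigma$ and $t\in I$,

$$pz_1+z_2\le\sigma(t,p)\ \text{ for all }|p|\le\bar p\quad\Longrightarrow\quad z\in K(t). \tag{14}$$

Indeed, suppose $z\notin K(t)$. Let $y\in[0,z]$ be a boundary point of $K(t)$ with outer unit normal $\ell$. Then $\ell$ strictly separates $z$ from $K(t)$. Also $\langle\ell,y/|y|\rangle\ge r/r'$, so $\ell_2\ge r/(2r')$. Thus $\ell$ is a positive multiple of some $(p,1)$ with $|p|\le\bar p$.

*Step 2: convex sets from paths.* We let the time depend on the normal direction. For $\eta>0$ and continuous $\tau\colon[-\bar p,\bar p]\to I$, define the convex set

$$Z(\tau)=\{z\in\Sigma:\ pz_1+z_2\le\sigma(\tau(p),p)+\eta\ \text{ for all }|p|\le\bar p\}.$$

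We claim that each $z\in Z(\tau)$ admits a single $t\in I$ with $pz_1+z_2\le\sigma(t,p)+\eta$ for all $|p|\le\bar p$.

Suppose not. For each $t$, the values $p$ violating this inequality form a non-empty interval, and each of them also violates it at nearby times. A partition of unity gives a continuous $\pi\colon I\to[-\bar p,\bar p]$ such that $\pi(t)$ violates it at time $t$. The map $\tau\circ\pi\colon I\to I$ has a fixed point, which contradicts $z\in Z(\tau)$.

Since $\sigma\ge r$, the claim and (14) give $z/(1+\eta/r)\in K(t)$. Therefore

$$Z(\tau)\subseteq C\mathcal T+(\eta r'/r)\mathbb B. \tag{15}$$

*Step 3: few paths suffice.* Let $h\in(0,1]$. Consider the paths for which $\tau(p)$ is the point of $I$ nearest to $c_0+c_1p$, where

$$c_0\in h\mathbb Z,\quad \operatorname{dist}(c_0,I)\le1,\qquad c_1\in\{0\}\cup\{\pm2^jh:\ j\in\mathbb Z,\ h\le2^jh\le1\}.$$

There are $O(h^{-1}\log(2/h))$ such paths.

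Let $t\in I$ and $z\in K(t)\cap\Sigma$. By Lemma IV.9 and Taylor's formula, there is a vector $v$ with $|v|\le\beta$ such that

$$\sigma(t+\Delta,p)\ge pz_1+z_2+\Delta D(p)-\beta\Delta^2,\qquad D(p)=pv_1+v_2, \tag{16}$$

whenever $t+\Delta\in I$ and $|p|\le\bar p$. The constant $\beta>0$ is independent of $z$ and $t$.

We choose $\lambda\in[\frac1{4\beta},\frac1{2\beta}]$ and an admissible slope $c_1$ with $|c_1-\lambda v_1|\le h$. If $|v_1|\le4\beta h$, take $\lambda=1/(4\beta)$ and $c_1=0$. Otherwise some $\lambda$ in this range makes $\lambda v_1$ itself an admissible slope. Let $c_0$ be a multiple of $h$ nearest to $t+\lambda v_2$, so that $|c_0-t|\le1$. Then

$$\Delta:=c_0+c_1p-t=\lambda D(p)+\delta,\qquad|\delta|\le(1+\bar p)h.$$

Using $\beta\le1/(2\lambda)$, we get

$$\Delta D(p)-\beta\Delta^2\ge\frac{\Delta^2-2\delta\Delta}{2\lambda}\ge-\frac{\delta^2}{2\lambda}\ge-\eta,\qquad\eta:=2\beta(1+\bar p)^2h^2.$$

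For fixed $p$, the left side is concave in $\Delta$ and vanishes at $0$. The bound therefore persists when $\Delta$ is replaced by $\tau(p)-t$, which lies between $0$ and $\Delta$. By (16), $z\in Z(\tau)$.

In view of (15), the theorem follows on taking $h$ to be a suitable constant multiple of $\sqrt\varepsilon$. ∎

## V. Examples and Lower Bounds

The following examples show that the exponents above cannot be improved for the classes of systems considered. Throughout, $0<\varepsilon\le1$, and $c$ denotes positive constants independent of $\varepsilon$.

### A. Convex Sets and Binary Variables

The first example realizes a saddle surface as a tube. Triangulations of a saddle are known to need of the order of $1/\varepsilon$ pieces [15], and midpoint arguments are a known way to bound numbers of integer variables [16].

**Proposition V.1.** *For each $n\ge3$ there is a time-invariant system with zonotopic data and $\nu(\mathcal T,\varepsilon)\ge c/\varepsilon$. For $n\ge4$, the set $X_0$ can be chosen with interior points.*

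*Proof.* On $[0,2]$ consider

$$\dot x_1=0,\quad\dot x_2=u,\quad\dot x_3=x_1,\qquad U=\{1\},\quad X_0=[0,1]e_1. \tag{17}$$

The tube is $\{(s,t,st):s\in[0,1],\ t\in[0,2]\}$. On $\mathcal T+\varepsilon\mathbb B$, the function $f(x)=x_3-x_1x_2$ satisfies $|f|\le5\varepsilon$. By Lemma A.3, each member of an $\varepsilon$-cover projects to a set of area at most $640\varepsilon$ in the $(x_1,x_2)$-plane. These projections cover a rectangle of area $2$, which proves the bound.

For $n=4$, add $\dot x_4=0$ and take

$$X_0=[0,1]e_1+[0,1](e_2+e_4)+[0,1](e_3+e_4)+[0,1]e_4.$$

The inequality $|f|\le x_4$ holds on $X_0$, and both sides are constant along solutions. Intersecting the members of a cover with $\{x_4=0\}$ thus gives convex sets that cover the saddle and on which $|f|=O(\varepsilon)$. The same argument applies. For $n>4$, take the product with a stationary cube. ∎

So the first order of [1] is optimal among unions of $N$ convex sets in general. A description that is convex once its $b$ binary variables are fixed is a union of at most $2^b$ convex sets. Hence $b\ge\log_2(1/\varepsilon)-O(1)$, and (9) is optimal in this respect up to an additive constant.

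### B. Zonotope Generators

**Proposition V.2.** *There is a system in $\mathbb R^5$ with smooth coefficients and zonotopic data for which every $\varepsilon$-cover of $\mathcal T$ by zonotopes has at least $c\,\varepsilon^{-3/2}$ generators in total.*

*Proof.* Let $\vartheta$ be smooth and non-decreasing, with $\vartheta(0)=0$ and $\vartheta=\pi$ on $[1,2]$. Append to (17) the subsystem

$$\dot y=\dot\vartheta\,(\cos\vartheta,\sin\vartheta)\,w,\qquad y(0)=0,\quad|w|\le1.$$

By (2), its reachable set lies in $2\mathbb B$ and equals $2\mathbb B$ for $t\ge1$. So $\mathcal T$ contains all points $(s,t,st,y)$ with $s\in[0,1]$, $t\in[1,2]$ and $|y|=2$. Measure this set by area in $(s,t)$ times arc length in $y$. The total is $4\pi$.

Let $Z$ be a member of the cover with $g$ generators. Its $(s,t)$-projection has area at most $640\varepsilon$. Its $y$-projection is a polygon in $(2+\varepsilon)\mathbb B$ with at most $2g$ edges.

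Each point of this polygon on the circle $|y|=2$ is the radial projection of a boundary point with $|y|\ge2$. On one edge, such boundary points have total length at most $2\sqrt{(2+\varepsilon)^2-4}\le2\sqrt{5\varepsilon}$. Radial projection does not increase this length. Hence $Z$ covers measure $O(g\,\varepsilon^{3/2})$, and summing over the cover proves the claim. ∎

### C. Second Order Cannot Be Exceeded

Let $n=2$ and $[t_0,t_f]=[0,2\pi]$, and let $A$ generate rotation with unit angular speed.

First take $B=0$ and $X_0=2e_1+\mathbb B$. The tube is the annulus $1\le|x|\le3$. If two points of the unit circle belong to one member of an $\varepsilon$-cover, their midpoint has norm at least $1-\varepsilon$. They are then at most $2\sqrt{2\varepsilon}$ apart, so $\nu(\mathcal T,\varepsilon)\ge c\,\varepsilon^{-1/2}$. The exponent in Theorems IV.6 and IV.8 is therefore optimal.

Next take $B=\mathrm{id}$ and $X_0=\{0\}$. We consider descriptions that use $U$ only through $J\ge1$ membership conditions:

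$$F(U)=\{z:\ (z,u_1,\dots,u_J)\in\mathcal S\ \text{ for some }u_1,\dots,u_J\in U\}.$$

Here $\mathcal S$ is an arbitrary set independent of $U\subseteq\mathbb B$. With $\mu=1$, description (9) has this form with $J=2N-1$.

**Proposition V.3.** *If $F(\mathbb B)$ contains the tube for $U=\mathbb B$, then for some zonotope $U\subseteq\mathbb B$ the set $F(U)$ has a point at distance at least $2/J^2$ from the tube for $U$.*

*Proof.* The point $z=2\pi e_1$ is reachable with inputs in $\mathbb B$. Let $u_1,\dots,u_J$ witness $z\in F(\mathbb B)$. The centrally symmetric polygon $U=\operatorname{conv}\{\pm u_1,\dots,\pm u_J\}$ is a zonotope, and $z\in F(U)$.

By (2) and Cauchy's formula, the first coordinate of any point in the tube for $U$ is at most the perimeter of $U$. That perimeter is at most the one of the regular inscribed $2J$-gon, namely

$$4J\sin\frac{\pi}{2J}\le2\pi-\frac2{J^2}.\qquad∎$$

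This bound does not exclude higher order for methods that exploit the structure of a particular input set.

## VI. Conclusion

Reachable tubes of linear time-varying systems can be over-approximated to second order. In general this requires non-convex pieces, or $N^2$ convex ones, which $2\log_2N$ binary variables suffice to index. For planar systems and round initial sets, $O(N)$ convex pieces are enough.

The two planar results bound the number of pieces only. Their constants are large, and we claim no run time for them. We leave open whether the logarithm and the interior point assumption in Theorem IV.8 are needed, and whether $O(N)$ convex sets give second order when $n=3$ and $X_0$ has interior points.

## Appendix

**Lemma A.1 (Trapezoidal Rule).** *For a convex function with Lipschitz constant $c$, the composite trapezoidal rule with step $h$ has error at most $ch^2/4$.*

*Proof.* On one cell, the graph lies between its chord and its two endpoint tangents. Let the slopes of these tangents differ from that of the chord by $a,b\ge0$. The enclosed triangle has area $h^2ab/(2(a+b))\le h^2(a+b)/8$, read as $0$ if $a=b=0$. The quantities $a+b$ sum to at most $2c$ over all cells. ∎

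The next fact is a special case of Blaschke's rolling theorem.

**Lemma A.2 (Ellipsoids).** *Let $G\in\mathbb R^{n\times m}$ have rank $n$, with smallest and largest singular values $s_-$ and $s_+$. Then $\sigma_{G\mathbb B}-r|\cdot|$ is convex for $r=s_-^4/s_+^3$. In particular, $G\mathbb B$ is round.*

*Proof.* The case $n=1$ is immediate. Otherwise, the second derivative of $|G^\top\ell|$ at $\ell\ne0$ in direction $v$ is

$$\frac{|G^\top\ell\wedge G^\top v|^2}{|G^\top\ell|^3}\ge r\,\frac{|\ell\wedge v|^2}{|\ell|^3}.$$

The right side is the second derivative of $r|\ell|$. So the difference is convex on lines missing the origin, and by continuity on all lines. Being positively homogeneous, it is a support function. ∎

**Lemma A.3 (Convex Sets near a Saddle).** *Let $Z\subseteq\mathbb R^3$ be bounded and convex, with $|x_3-x_1x_2|\le\delta$ on $Z$. Then its projection to the $(x_1,x_2)$-plane has area at most $128\delta$.*

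*Proof.* We may assume that $Z$ is non-empty and compact. Evaluating $x_3-x_1x_2$ at two points and at their midpoint shows that $|d_1d_2|\le8\delta$ for all $d\in Z-Z$.

Let $w_1,w_2$ be the widths of $Z$ in the first two coordinates. The projection of the convex set $Z-Z$ contains points $(w_1,b)$ and $(a,w_2)$. If $|b|\ge w_2/2$ or $|a|\ge w_1/2$, then $w_1w_2\le16\delta$. Otherwise their midpoint has coordinates at least $w_1/4$ and $w_2/4$, so $w_1w_2\le128\delta$. ∎
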